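# Lower Bounds for Linear Programs and Oracle Algorithms in Bounded Degree Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lau and Singh round the cut relaxation of MINIMUM BOUNDED-DEGREE STEINER NETWORK to a network of at most twice the optimal cost whose degrees exceed their bounds by $O(r_{max})$. They also show that the cut relaxation cannot give a smaller order of violation. We prove that nearly the same limit applies to much larger classes of methods.

- Every polynomial-size linear program whose constraints do not depend on the costs, and which has a constant cost ratio, has degree violation $\Omega(r_{max}/\log r_{max})$. For symmetric programs the bound is $\Omega(r_{max})$, which is tight.
- Without costs, every polynomial-size linear program in which the degree bounds enter only through the degree constraints has violation $\Omega(r_{max}/\log^2 r_{max})$.
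- For weakly supermodular requirements $f$, the setting in which the rounding is analyzed, polynomially many queries to $f$ leave violation $\Omega(f_{max}/\log f_{max})$. For explicitly given $f$, violation $f_{max}^{1-\epsilon}$ is NP-hard to achieve.

The proofs encode matching and matroid parity in the degrees of a few vertices. We do not prove NP-hardness for pairwise requirements.

**Keywords:** Survivable Network Design, Bounded Degree, Extended Formulations, Matroid Parity, Lower Bounds.

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph on $n$ vertices with requirements $r_{uv}$, and let $r_{max}$ be the largest requirement. A *Steiner network* is a subgraph with $r_{uv}$ edge-disjoint $u$–$v$ paths for all $u,v$. In MINIMUM BOUNDED-DEGREE STEINER NETWORK we are also given costs $c\ge0$ and integer bounds $B_v$ on some vertices, and we seek a cheapest Steiner network within the bounds. A subgraph has *violation at most $t$* if every bounded vertex $v$ has degree at most $B_v+t$.

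Lau and Singh [11] obtain cost ratio 2 with violation $6r_{max}+3$, and Lau and Zhou [12] reduce the violation to $3r_{max}$. An example in [11] shows that the cut relaxation forces violation $r_{max}/2$. That example leaves room for a stronger relaxation with constant violation. We rule this out for linear programs of polynomial size.

A *formulation of size $s$* consists of a polyhedron $Y=\{y\in\mathbb R^s: y\ge 0,\ Cy=h\}$ and an affine map $\pi$ with $Q:=\pi(Y)\subseteq\mathbb R^E_{\ge0}$. A description of $Q$ with $s$ inequalities and any number of auxiliary variables can be put in this form by passing to slack variables. The formulation need not be efficiently constructible.

Fix the graph, the requirements and the bounds. A formulation has *guarantee $(\alpha,t)$* if

1. $Q$ contains the incidence vector of every Steiner network within the bounds, and
2. for every $c\ge0$ and $x\in Q$, some Steiner network has cost at most $\alpha\, c\cdot x$ and violation at most $t$.

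It is *symmetric* if, for every automorphism $\sigma$ of the instance, some permutation $\tau$ of the coordinates of $y$ preserves $Y$ and satisfies $\pi(\tau y)=\sigma\pi(y)$ on $Y$. Written with flow variables, the cut relaxation is symmetric and has polynomial size. By [11] it has guarantee $(2,6r_{max}+3)$.

**THEOREM 1.1.** *For every $r\ge2$ there is an instance with $n=4r+2$, $r_{max}=r$ and two bounded vertices, with the following property. Suppose a formulation of size $s$ has guarantee $(\alpha,t)$, where $\alpha\ge1$ and $t\ge1$ is an integer.*

*(a) There is $\kappa>0$, depending only on $\alpha$, such that $s\ge 2^{\kappa r/t}$ whenever $r/t\ge1/\kappa$.*

*(b) If the formulation is symmetric, then $s\ge\binom{2r}{d}$ for every integer $d\ge1$ with $(2d+1)(2t+1)\le r$.*

Thus polynomial size and constant $\alpha$ force $t=\Omega(r/\log r)$. A symmetric formulation of size at most $n^p$, for a fixed integer $p$, has $t>r/(4p+6)-1/2$ for large $r$, whatever $\alpha$ is. To see this, take $d=p+1$.

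Some part of the input must be hidden from a formulation, since a single point describes an optimal solution. Theorem 1.1 hides only the costs. The next result has no costs and hides only the bounds.

**THEOREM 1.2.** *There is $\kappa>0$ such that, for all integers $t\ge1$ and $r\ge t/\kappa$, some graph with $O(r^2)$ vertices and requirements at most $r$ has the following property. Let $Q$ contain all its Steiner networks. Suppose that whenever some $x\in Q$ satisfies $x(\delta(v))\le B_v$ for given integer bounds, some Steiner network violates those bounds by at most $t$. Then every formulation of $Q$ has size at least $2^{\kappa\sqrt{r/t}}$.*

The analysis in [11] applies to any weakly supermodular cut requirement $f$ with a separation oracle, with $f_{max}=\max_S f(S)$ in place of $r_{max}$. In that generality we obtain lower bounds for arbitrary algorithms. A subgraph $H$ *covers* $f$ if $|\delta_H(S)|\ge f(S)$ for all $S$.

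**THEOREM 1.3.** *Consider covering a symmetric weakly supermodular function $f$ in the graph $K_{2,\,2f_{max}}$, with no costs and two bounded vertices. It is promised that a cover within the bounds exists.*

*(a) Let $f_{max}=(2t+1)k$ for positive integers $t,k$. A randomized algorithm that achieves violation $t$ with probability at least $1/2$ needs at least $\binom{2k}{k}/(4t+2)-1$ queries to $f$.*

*(b) For every fixed $\epsilon\in(0,1)$, achieving violation $f_{max}^{1-\epsilon}$ is NP-hard, on a class of succinctly described functions with polynomial-time evaluation and separation. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves violation $o(f_{max}/\log f_{max})$ on this class.*

At the end of Section 4 we also show that $d\le r_{max}$ levels of the Lasserre hierarchy, applied to the cut relaxation in its edge variables, leave violation $r_{max}-O(\sqrt{d\,r_{max}})$.

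### 1.1 Techniques

In the example of [11], each terminal needs an edge to one of two bounded vertices. A fractional solution takes half of each edge and sends flow straight through the terminal. An integral solution with one edge must make the terminal either a source or a sink of one unit. If the degree bounds leave no edge unused, this is a parity constraint.

Joining the terminals by a complete graph turns these constraints into perfect matching. Joining them by a general supermodular requirement turns them into matroid parity. One extra edge repairs one parity obstruction, so we place $\Theta(t)$ copies of an obstruction of size $k$ between the same two vertices. Violation $t$ cannot repair them all, while the largest requirement is only $O(tk)$. A lower bound exponential in $k$ becomes exponential in $r_{max}/t$.

For Theorem 1.2 the matching must be read from the degrees alone. We give each matching edge its own bounded vertex. That vertex is shared among so many copies that its permitted violation is negligible.

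### 1.2 Related Work

Lau, Naor, Salavatipour and Singh [10] extended Jain's method [6] to obtain cost ratio 2 with degrees $2B_v+3$. Louis and Vishnoi [13] improved this to $2B_v+2$, and Lau and Zhou [12] to $\min\{B_v+3r_{max},\,2B_v+2\}$. For $k$-edge-connected spanning subgraphs, Kumar and Swamy [9] obtain constant violation at the price of a constant loss in connectivity. To our knowledge, the only earlier lower bound for this edge-connectivity problem that grows with $r_{max}$ is the example in [11], which concerns one relaxation.

Yannakakis [17] proved that symmetric formulations of the matching polytope have exponential size, and Rothvoss [15] removed the symmetry assumption. We use the approximate version of Rothvoss's theorem due to Braun and Pokutta [1]. Section 2.4 adapts Yannakakis's argument (see also [8]) from one odd cut to many. The function in Section 4 adapts the hard matroid parity instances of Lovász [14] and of Jensen and Korte [7]. Encoding cliques in such instances is also a known idea; see [16].

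## 2. LINEAR PROGRAMS WITH COSTS

### 2.1 Background

We use two published results. Braun and Pokutta [1] show the following for every fixed $\eta\in(0,1)$ and even $k$. The matrix with entries $|\delta(U)\cap M|-\eta$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of $K_k$, has nonnegative rank $2^{\Omega(k)}$. We need its standard geometric consequence.

**LEMMA 2.1.** *Fix $\eta\in(0,1)$, and let $k$ be even and sufficiently large. Let $P\subseteq\mathbb R^{E(K_k)}$ be an affine image of $\{y\in\mathbb R^s:y\ge0,\ Cy=h\}$. If $P$ contains every perfect matching and satisfies $z(\delta(U))\ge\eta$ for every odd $U$, then $s\ge2^{\Omega(k)}$.*

PROOF. By Farkas' lemma, $z(\delta(U))-\eta$ agrees on the feasible set with a nonnegative combination of $y_1,\dots,y_s$ and $1$. Evaluating at a preimage of each matching shows that the matrix has nonnegative rank at most $s+1$. $\square$

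**LEMMA 2.2** ([2, Theorems 5.2A and 5.2B]). *Let $N\ge10$ and $1\le d\le N/4$. A subgroup of $S_N$ of index less than $\binom Nd$ contains, for some set $S$ with $|S|<d$, all even permutations that fix $S$ pointwise.*

### 2.2 The Instance

The instance has vertices $a$ and $b$, with $B_a=B_b=r$. For each $i\in[2r]$ it has a *terminal* $w_i$ and a *port* $p_i$. The terminal $w_i$ is adjacent to $a$, $b$ and $p_i$, and the ports form a complete graph. The requirements are $r_{ab}=r$ and $r_{w_ib}=2$. Edges at $a$ or $b$ are called *outer edges*.

Let $M$ be a perfect matching on $[2r]$, with its edges oriented arbitrarily. For each $(i,j)\in M$ take the path
$$a,\ w_i,\ p_i,\ p_j,\ w_j,\ b .$$
These $r\ge2$ internally disjoint paths contain all terminals, so they form a Steiner network within the bounds.

Let $x^M$ be the average of these networks over all orientations. It equals $1/2$ on outer edges and $1$ on the edges $w_ip_i$, and it agrees with $M$ on the edges between ports. By convexity, $x^M\in Q$ for every formulation with a guarantee.

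For a partition $\Pi$ of $[2r]$, let $c^\Pi$ give cost 1 to each edge $p_ip_j$ with $i,j$ in different parts, and cost 0 to all other edges.

**LEMMA 2.3.** *If $\Pi$ has $2J$ parts of odd size, then every Steiner network $H$ with violation at most $t$ has $c^\Pi(H)\ge J-2t$.*

PROOF. Every terminal has degree at least two in $H$, so it has an outer edge. Call it *double* if it has both. If there are $D$ double terminals, then $H$ has $2r+D$ outer edges, and hence $D\le2t$.

Fix $r$ edge-disjoint simple $a$–$b$ paths in $H$. They use exactly $2r$ outer edges, so $D$ outer edges are unused.

Consider the terminals and ports of an odd part. Suppose they meet no edge of $H$ of cost 1 and include no double terminal. Then an odd number of edges of $H$ leave this vertex set, and all are outer edges. The paths use an even number of them, so one is unused.

Every odd part therefore has an end of an edge of cost 1, a double terminal, or an unused outer edge. This gives $2J\le2c^\Pi(H)+2D\le2c^\Pi(H)+4t$. $\square$

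### 2.3 General Formulations

PROOF OF THEOREM 1.1(a). Let $J=4t$, and let $k$ be the largest even integer with $Jk\le2r$. Choose $J$ disjoint *blocks* of size $k$ in $[2r]$, and identify each with $[k]$. The remaining indices form a set $R$ of even size.

Add equations that set $x_{p_ip_j}=0$ unless $i,j$ lie in the same block or both lie in $R$. This does not increase the size. For a point $x$ that satisfies these equations, and $e\in E(K_k)$, let $z_e$ be the average of $x$ over the $J$ copies of $e$ between ports. Let $P$ be the set of vectors $z$ so obtained.

Every perfect matching of $K_k$ lies in $P$: repeat it in every block and match $R$ arbitrarily.

Now let $U\subseteq[k]$ be odd. Form $\Pi$ by splitting every block into $U$ and its complement, and keeping $R$ whole. Then $\Pi$ has $2J$ odd parts, and $c^\Pi\cdot x=J\,z(\delta(U))$. The guarantee and Lemma 2.3 give
$$\alpha J\,z(\delta(U))\ \ge\ J-2t\ =\ J/2 .$$
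Apply Lemma 2.1 with $\eta=1/(2\alpha)$, noting that $k>r/(2t)-2$. $\square$

### 2.4 Symmetric Formulations

We prove Theorem 1.1(b) by contradiction. Suppose that $s<\binom{2r}d$. Put $k=2d+1$ and $J=2t+1$. Since $kJ\le r$, we have $2r\ge18$ and $d\le r/6$, so Lemma 2.2 applies with $N=2r$. Every permutation of $[2r]$ is an automorphism of the instance.

We shall find a point of $Q$ of cost zero for a partition with $2J$ odd parts.

**CLAIM 2.4.** *There are points $y^M\in Y$ with $\pi(y^M)=x^M$, and sets $S_1,\dots,S_s\subseteq[2r]$ of size less than $d$, such that $y^M_i$ depends only on the edges of $M$ that meet $S_i$.*

PROOF. The pairs $(\sigma,\tau)$ from the definition of symmetry, with $\sigma\in S_{2r}$, form a finite group $\Gamma$ that maps onto $S_{2r}$. Fix a perfect matching $M_0$ and a preimage of $x^{M_0}$. Average this preimage over the pairs with $\sigma M_0=M_0$, and call the result $y^{M_0}$. Then $y^{\sigma M_0}:=\tau y^{M_0}$ is well defined and projects to $x^{\sigma M_0}$.

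The pairs whose $\tau$ fixes coordinate $i$ form a subgroup of $\Gamma$ of index at most $s$. Its image in $S_{2r}$ also has index at most $s$, and it leaves the function $M\mapsto y^M_i$ invariant. By Lemma 2.2, this function is invariant under the even permutations that fix some set $S_i$ pointwise, where $|S_i|<d$.

Suppose $M$ and $M'$ have the same edges meeting $S_i$. Some permutation that fixes $S_i$ pointwise carries $M$ to $M'$. We can make it even by first exchanging the ends of an edge of $M$ that avoids $S_i$. Hence $y_i^M=y_i^{M'}$. $\square$

Choose $J$ disjoint blocks in $[2r]$, each consisting of two parts of size $k$. The remaining indices form an even set $R$. Let $\Pi$ consist of the $2J$ odd parts and $R$.

**CLAIM 2.5.** *There are real weights $\lambda_M$ on the perfect matchings of $[2r]$, summing to 1, such that*
$$\lambda(F):=\sum_{M\supseteq F}\lambda_M\ \ge\ 0$$
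*for every matching $F$ with at most $d$ edges. Moreover, $\lambda(\{e\})=0$ whenever $e$ joins different parts of $\Pi$.*

PROOF. First consider one block. For $\ell\in\{1,3,\dots,k\}$, let $\mu_\ell$ be the uniform distribution on its perfect matchings that have exactly $\ell$ edges between the two parts.

Let $F$ be a matching in the block, with $i$ edges between the parts, $j$ inside the first part and $j'$ inside the second. Let $N_{ijj'}$ be the number of matchings of this type. By symmetry, the $\mu_\ell$-probability of containing $F$ is
$$\frac1{N_{ijj'}}\binom{\ell}{i}\binom{(k-\ell)/2}{j}\binom{(k-\ell)/2}{j'} .$$
This is a polynomial in $\ell$ of degree $|F|$. If $|F|\le d$, its value at $\ell=0$ is zero when $i\ge1$. It is positive when $i=0$, because $j,j'<k/2$.

There are $d+1$ values of $\ell$. Lagrange interpolation gives numbers $\omega_\ell$ with $\sum_\ell\omega_\ell\, q(\ell)=q(0)$ for every polynomial $q$ of degree at most $d$. The signed measure $\sum_\ell\omega_\ell\mu_\ell$ therefore has the required properties within the block.

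Let $\lambda$ be the product of these measures over the blocks, together with a fixed perfect matching on $R$. Then $\lambda(F)$ is either zero or a product of the values just computed. $\square$

Put $y^*=\sum_M\lambda_My^M$. Since the weights sum to 1, we have $Cy^*=h$. By Claim 2.4 we can write
$$y^M_i=\sum_F\beta_{iF}\,[F\subseteq M],\qquad\beta_{iF}\ge0,$$
where $F$ ranges over the matchings that cover $S_i$ and all of whose edges meet $S_i$. These have fewer than $d$ edges, so $y_i^*=\sum_F\beta_{iF}\lambda(F)\ge0$.

Hence $x^*=\pi(y^*)=\sum_M\lambda_Mx^M$ lies in $Q$, and $c^\Pi\cdot x^*=0$ by Claim 2.5. The guarantee yields a Steiner network of cost zero and violation at most $t$. By Lemma 2.3 its cost is at least $J-2t=1$. This contradiction completes the proof of Theorem 1.1.

## 3. LINEAR PROGRAMS WITHOUT COSTS

This section proves Theorem 1.2.

### 3.1 The Instance

Let $k$ be the largest even integer with $12tk^2\le r$. By taking $\kappa$ small we may assume $k\ge6$. Put
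$$m=\binom k2,\qquad J=12t,\qquad L=2m,\qquad \phi=k(k-2)+\frac k2=2m-\frac k2 .$$

All requirements are to a root $b$. A *link* is a path of length two whose middle vertex has no other edges and has requirement 2. Every Steiner network contains every link.

For each $e\in E(K_k)$ there is a *collector* $b_e$, joined to $b$ by $J$ links. There are $L$ *sources*, each with requirement $J\phi\le r$. Each source $a$ has $J$ copies of the following gadget.

- Each $u\in[k]$ is a vertex, joined to $a$ by $k-2$ links.
- Each $e=uv\in E(K_k)$ has a terminal $w_e$ with requirement 4. Its five neighbors are $u$, $v$, $b$, $a$ and $b_e$.

For a perfect matching $M$ of $K_k$, obtain $H_M$ from the whole graph as follows. In every copy, delete $w_eb_e$ if $e\in M$, and delete $w_ea$ otherwise.

**LEMMA 3.1.** *$H_M$ is a Steiner network. Each source has degree $J\phi$ in it, and $b_e$ has degree $J+LJ\,[e\notin M]$.*

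PROOF. The degrees are immediate. In each copy we route $\phi$ edge-disjoint paths from its source $a$ to $b$. For $e\in M$ use $a,w_e,b$. For $e=uv\notin M$ use one path through $u,w_e,b$ and another through $v,w_e,b_e$. Each $u$ meets $k-2$ edges outside $M$, and each source sends at most $J$ paths through $b_e$, so there are enough links.

For the other requirements, let $S$ be a vertex set that avoids $b$. If $S$ contains a source or a collector, at least $J\ge4$ edges leave it. If it contains neither but contains a gadget vertex $u\in[k]$, the links at $u$ give $k-2\ge4$ leaving edges. Otherwise $S$ consists of terminals and middle vertices of links. These are pairwise nonadjacent, and each has degree equal to its requirement. $\square$

### 3.2 An Averaging Argument

For $x\in Q$ define
$$z_e=1-\frac{x(\delta(b_e))-J}{LJ}.$$
Add the equations $\sum_ez_e=k/2$ and, for every source $a$, $x(\delta(a))=J\phi$. Let $P$ be the resulting set of vectors $z$. By Lemma 3.1, $P$ contains every perfect matching of $K_k$. Since $k=\Theta(\sqrt{r/t})$, Theorem 1.2 follows from Lemma 2.1 and the next lemma.

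**LEMMA 3.2.** *Every $z\in P$ satisfies $z(\delta(U))\ge1/2$ for every odd $U$.*

PROOF. Let $x$ give rise to $z$. Bound each source by $J\phi$ and each collector by $\lceil x(\delta(b_e))\rceil$. By hypothesis, some Steiner network $H$ has violation at most $t$. Put $\epsilon=t/J=1/12$.

For a copy $i$ of the gadget, with source $a$, let
$$A_i=\{e:w_ea\in H\},\qquad N_i=\{e:w_eb_e\notin H\}.$$
Each terminal misses at most one of its edges, so $N_i\subseteq A_i$. We write $\mathbb E$ for the average over all $LJ$ copies, and $\nu_e$ for the fraction of copies with $e\in N_i$.

The bounds at the sources and at the collectors give, respectively,
$$\mathbb E|A_i|\le\frac k2+\epsilon,\qquad \nu_e\ \ge\ z_e-\frac{t+1}{LJ}\ \ge\ z_e-\frac\epsilon m. \tag{1}$$
Summing the second inequality over $e$ gives $\mathbb E|N_i|\ge k/2-\epsilon$.

For each source, fix $J\phi$ edge-disjoint simple paths to $b$ in $H$. Cut each path at the first vertex that is $b$ or a collector. Each shortened path runs through a single copy. If $\phi_i$ of them run through copy $i$, then $\mathbb E\phi_i=\phi$.

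Counting first edges and last edges of paths, and using $N_i\subseteq A_i$, shows that
$$k(k-2)+|A_i|-\phi_i,\qquad 2m-|N_i|-\phi_i,\qquad |A_i|-|N_i|$$
are nonnegative integers. Their averages are at most $\epsilon$, $\epsilon$ and $2\epsilon$. Hence all three vanish in at least a $1-4\epsilon$ fraction of the copies. Call these copies *clean*.

We claim that $N_i$ is a perfect matching in a clean copy. The three equations give $A_i=N_i$ and $|N_i|=k/2$. They also show that, for $e=uv\notin N_i$, both $w_eb$ and $w_eb_e$ are last edges of paths. Since $w_ea\notin H$, one of these paths enters $w_e$ from $u$ and the other from $v$.

If no edge of $N_i$ met $u$, then $k-1$ paths would leave $u$ along its $k-1$ edges to terminals. They would all have to enter $u$ through its $k-2$ links, which is impossible. So the $k/2$ edges of $N_i$ cover $[k]$, as claimed.

Every perfect matching crosses an odd set $U$, so $\nu(\delta(U))\ge1-4\epsilon$. By (1), the numbers $\nu_e-z_e+\epsilon/m$ are nonnegative. Their sum is $\mathbb E|N_i|-k/2+\epsilon\le2\epsilon$. Therefore
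$$z(\delta(U))\ \ge\ \nu(\delta(U))-2\epsilon\ \ge\ 1-6\epsilon\ =\ \tfrac12. \qquad\square$$

## 4. WEAKLY SUPERMODULAR REQUIREMENTS

This section proves Theorem 1.3. A function $f:2^V\to\mathbb Z$ is *weakly supermodular* if every pair $A,B$ satisfies at least one of
$$f(A)+f(B)\le f(A\cap B)+f(A\cup B),\tag{2}$$
$$f(A)+f(B)\le f(A\setminus B)+f(B\setminus A).\tag{3}$$
As with the residual functions in [11], negative values are allowed and impose no constraint.

### 4.1 The Instance

Declare an arbitrary family of $k$-subsets of $[2k]$ to be *good*. For $X\subseteq[2k]$ put
$$g(X)=\begin{cases}0&\text{if $X$ is good},\\ \max\{1,\ \big||X|-k\big|\}&\text{otherwise.}\end{cases}$$
Adding an element changes $g$ by at most 1.

The function $g$ is also supermodular. It suffices to check that $g(X)+g(X+i+j)\ge g(X+i)+g(X+j)$ for distinct $i,j\notin X$. If $|X|=k-1$, the left side is 2 and the right side is at most 2. Otherwise $g$ agrees with $\big||\cdot|-k\big|$ on the right side and is at least this function on the left side, so the inequality follows from convexity.

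Let $W$ be the union of $J$ disjoint copies of $[2k]$. For $X\subseteq W$ let $X_j$ be its part in copy $j$, and put $\hat g(X)=\sum_jg(X_j)$. Join every vertex of $W$ to two new vertices $a,b$, with $B_a=B_b=Jk$. Define
$$f(\emptyset)=0,\qquad f(S)=2-|S|\ \ (\emptyset\ne S\subseteq W),\qquad f(X+a)=\hat g(X)\ \ (X\subseteq W),$$
and extend by $f(V\setminus S)=f(S)$. Then $f_{max}=Jk$.

**LEMMA 4.1.** *The function $f$ is weakly supermodular. Its cut constraints can be separated in polynomial time using evaluations of $f$.*

PROOF. Complementing one of $A,B$ exchanges (2) and (3), so we may assume that neither contains $b$. If they are disjoint, (3) holds with equality. Otherwise we verify (2).

- If both contain $a$, it is the supermodularity of $\hat g$.
- If neither contains $a$, it holds with equality.
- If $A=X+a$ and $B\subseteq W$, then $f(A\cap B)-f(B)=|B\setminus X|$, while $f(A\cup B)-f(A)\ge-|B\setminus X|$.

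For $x\ge0$, the constraints for $S\subseteq W$ matter only when $|S|=1$. The other constraints are separated by minimizing the submodular function $X\mapsto x(\delta(X+a))-\hat g(X)$, which takes polynomial time [3]. $\square$

In particular, access to the cut relaxation and its residual versions can be simulated with polynomially many queries.

**LEMMA 4.2.** *If a good set exists, then $f$ has a cover within the bounds. Conversely, let $H$ be a cover with violation at most $t<J/2$, and let $X$ be the set of neighbors of $a$ in $H$. Then some $X_j$ is good.*

PROOF. Let $Z$ be good. In each copy join $Z$ to $a$ and its complement to $b$. This respects the bounds. A nonempty $S\subseteq W$ is crossed by $|S|\ge2-|S|$ edges. A set $X+a$ is crossed by $\sum_j|X_j\triangle Z|$ edges. We have $|X_j\triangle Z|\ge g(X_j)$, since the left side is at least $\big||X_j|-k\big|$ and is positive unless $X_j=Z$.

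For the converse, every vertex of $W$ has an edge in $H$, and $H$ has at most $|W|+2t$ edges. So at most $2t$ vertices are adjacent to both $a$ and $b$. The edges leaving $X+a$ are exactly the edges from these vertices to $b$. Hence $\sum_jg(X_j)\le2t<J$, and some term is zero. $\square$

### 4.2 Finding a Good Set

PROOF OF THEOREM 1.3. (a) Take $J=2t+1$, and let a uniformly random $k$-set $Z$ be the only good set. Fix the random bits of an algorithm that makes at most $q$ queries. Run it on the function that has no good set, stopping it if it attempts more than $q$ queries.

Each query evaluates $g$ on at most $J$ sets, and the output, if any, determines $J$ further sets $X_j$. If $Z$ is not among these at most $J(q+1)$ sets, the algorithm behaves identically on the true function, and it fails by Lemma 4.2. Its success probability is therefore at most $J(q+1)/\binom{2k}k$.

(b) Given a graph on $[2k]$, let the good sets be its $k$-cliques. Deciding whether one exists is NP-complete. The resulting $f$ can be evaluated and separated in polynomial time. Take $J=\lceil(2k)^{1/\epsilon}\rceil+1$. The instance has polynomial size, and $(Jk)^{1-\epsilon}<J/2$. By Lemma 4.2, a cover with violation $f_{max}^{1-\epsilon}$ reveals a $k$-clique.

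Finally, suppose that a polynomial-time algorithm achieves violation $o(f_{max}/\log f_{max})$. Fix $\gamma>0$ and take $J=\lceil2^{\gamma k}\rceil$. For large $k$ the violation is less than $J/2$, so the clique problem is solved in time $2^{O(\gamma k)}k^{O(1)}$. Since $\gamma$ is arbitrary, this contradicts the Exponential Time Hypothesis [4]. Here we use that padding reduces CLIQUE to the case of half the vertices with a linear increase in the number of vertices. $\square$

**Integrality Gap Example.** The example of [11] also extends to the Lasserre hierarchy [5]. Given $1\le d\le r$, let $\sigma=\lceil2d+\sqrt{2dr}\rceil$ and $k=2(r+\sigma)$, so that $\sigma\ge\sqrt{dk}$.

Take a root $b$ and vertices $a_1,\dots,a_r$, each with requirement $r$ to $b$. For each $a_j$ take $k$ terminals adjacent to $a_j$ and $b$, each with requirement 1 to $b$. Set $B_{a_j}=r+2\sigma$ and $B_b=r(r+2\sigma)$.

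A Steiner network has at least $k+r$ edges in each of the $r$ groups. The total excess at the $r+1$ bounded vertices is thus at least $r(r-2\sigma)$. By integrality, some vertex has excess at least $r-2\sigma$.

Now let each terminal $i$ choose one of its two edges according to an independent uniform sign $\xi_i$. Level $d$ is feasible if $\mathbb E[p^2\ell]\ge0$ for every polynomial $p$ of degree at most $d$ and every constraint $\ell\ge0$ of the cut relaxation.

The bounds $0\le x_e\le1$ hold pointwise, as do the cuts that separate no $a_j$ from $b$. Every other cut or degree constraint is a sum of a pointwise nonnegative function and terms of the form $\sigma+\frac12\sum_{i\in I}\pm\xi_i$ with $|I|=k$.

Write $p=p_i+\xi_iq_i$, with $p_i$ and $q_i$ independent of $\xi_i$. Parseval's identity gives $\|p_i\|_2\le\|p\|_2$ and $\sum_i\|q_i\|_2^2\le d\|p\|_2^2$. Therefore
$$\Big|\mathbb E\Big[p^2\cdot\tfrac12\sum_{i\in I}\pm\xi_i\Big]\Big|\ \le\ \sum_{i\in I}\|p_i\|_2\|q_i\|_2\ \le\ \sqrt{dk}\,\|p\|_2^2\ \le\ \sigma\,\mathbb E[p^2].$$
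So level $d$ is feasible, although every Steiner network has violation at least $r-O(\sqrt{dr})$.

## Concluding Remarks

The violation $\Theta(r_{max})$ of [11] is optimal for symmetric linear programs of polynomial size. It is optimal up to a logarithmic factor for arbitrary polynomial-size formulations with constant cost ratio, and for oracle algorithms on weakly supermodular functions. We do not know whether the logarithm can be removed.

For pairwise requirements, our results do not exclude a polynomial-time algorithm with much smaller violation. Such an algorithm would have to use more than weak supermodularity and more than a compact relaxation. Matching algorithms, and exponential families of odd-set inequalities, are natural candidates.
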